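# Shared Component Amplification Persists With Multiple Computational Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing neural networks (MPNNs) with a single computational graph amplify the same node signals in every feature channel, and their representations collapse in rank. A common remedy is to use several computational graphs, given by edge relations, attention heads, or learned edge weights. We determine the limits of this remedy on sparse random graphs.

We prove that any $K$ computational graphs of bounded degree single out a space of at most $r(K)$ node signals. Outside this space, no feature transformations amplify a representation noticeably more than they can amplify a perturbation of a few nodes. The bound $r(K)$ depends neither on the number $n$ of nodes nor on the width, which may be as large as $n^c$. All weights may be chosen after seeing the graph. For edge splits, $r(K)$ is polynomial in $K$, which is optimal up to the exponent. It follows that component dominance at a fixed rate collapses linear MPNNs to approximately bounded rank.

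The proof shows that an amplified representation of high rank would predict hidden edges of the random graph. Examples show that the randomness of the graph and a bound on the width are needed, and that the rank collapse requires linearity.

## 1 Introduction

### 1.1 Motivation

Learning on molecules, road networks, and social networks largely relies on MPNNs. Their feature channels are meant to carry different information about the nodes. In deep MPNNs the channels often become redundant, so that additional width has little effect.

Roth (2026) traces this to two properties of the update $X\mapsto AXW$. Under *shared component amplification* (SCA), the matrix $A$ alone decides which node signals are amplified, in all channels and for all $W$. Under *component dominance* (CD), one component outgrows all others with depth. Together they drive representations to rank one. The remedy proposed there for SCA is the update

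$$MX=\sum_{k=1}^K A_kXW_k \tag{1}$$

with $K$ computational graphs $A_k$. This form includes multi-relational splits (MRS), localized MIMO graph convolutions (LMGCs), and multi-head attention.

Each iteration of (1) can multiply the rank by $K$. One may therefore expect a few computational graphs to sustain a dominant component whose rank grows with the width. On sparse random graphs, we show that they do not.

### 1.2 Research Questions

Roth (2026) shows that $K$ computational graphs can amplify a representation of rank $K$. We first ask for a converse that also covers trained models.

**Research Question 1.** *How many node signals can $K$ computational graphs amplify when all edge weights and feature transformations are arbitrary?*

The second question concerns the design principle that removing SCA is enough.

**Research Question 2.** *Does component dominance still cause rank collapse when multiple computational graphs are used?*

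### 1.3 Main Contributions

We compare the gain of a representation with the *local amplification* $\rho_s(M)$, the largest gain of an input supported on $s$ nodes. Here $s$ is a constant. A representation with a smaller gain is outgrown by some perturbation of a few nodes.

Theorem 5.1 answers Research Question 1. With high probability over the graph, every choice of bounded-degree computational graphs admits a subspace $U\subseteq\mathbb R^n$ such that

$$\|MX\|_F\le\big(\rho_s(M)+\varepsilon\|M\|\big)\|X\|_F$$

whenever the columns of $X$ are orthogonal to $U$. The same $U$ works for all feature transformations of width up to $n^c$. In this sense SCA persists. The dimension of $U$ is at most $(2K)^C$ for MRS and at most $e^{CK}$ for arbitrary edge weights.

Theorem 5.2 answers Research Question 2. If only $p$ components survive $M$, then all outputs have approximate rank at most $r(K)+Cp$. Corollary 5.3 applies this to networks of any depth with iteration-dependent weights.

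The case of one graph and one channel gives a version of Friedman's theorem that holds for all weighted subgraphs at once, with a bounded number of exceptional eigenvalues (Corollary 5.4).

### 1.4 Outline

Section 2 introduces the setting, and Section 3 discusses related work. Section 4 contains the main argument, starting with a special class of single iterations. Section 5 derives the main theorems. Section 6 shows how their conclusions can be avoided, and Section 7 concludes.

## 2 Fundamentals

### 2.1 Notation

A representation is a matrix $X\in\mathbb R^{n\times d}$ of *width* $d$. We write its rows as vectors $x_i\in\mathbb R^d$. Its Frobenius and spectral norms are $\|X\|_F$ and $\|X\|_2$, and its *stable rank* is $\|X\|_F^2/\|X\|_2^2$.

A linear operator $T$ on representations has blocks $T_{ij}\in\mathbb R^{d\times d}$, with $(TX)_i=\sum_jT_{ij}x_j$. Its singular values with respect to the Frobenius inner product are $\sigma_1(T)\ge\sigma_2(T)\ge\dots$, and $\|T\|=\sigma_1(T)$. For vectors and blocks, $\|\cdot\|$ is the Euclidean and the spectral norm, respectively. For a node set $S$, the operator $1_S$ sets all rows outside $S$ to zero, and $T_S=1_ST1_S$.

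### 2.2 Multiple Computational Graphs

Let $H$ be a graph on $[n]$ with maximum degree at most $\Delta$, where $\Delta\ge2$. A ball of radius $k$ in $H$ has at most $\Delta^{k+1}$ nodes.

**Definition 2.1 (Range and Overlap).** *A matrix or operator has range $t$ if its entry or block at $(i,j)$ vanishes whenever $i$ and $j$ have distance greater than $t$ in $H$. Matrices $A_1,\dots,A_K\in\mathbb R^{n\times n}$ have overlap $b\in[K]$ if, at each position, at most $b$ of them are non-zero.*

An MRS assigns each edge to one relation and has overlap $1$. Arbitrary edge weights have overlap $K$. A composition of $t$ iterations of range $1$ and overlap $b$ is again of the form (1). It has $K^t$ terms, range $t$, and overlap $\min\{K^t,((\Delta+1)b)^t\}$.

**Definition 2.2 (Local Amplification).** *Let $Z$ range over representations with $\|Z\|_F=1$ and at most $s$ non-zero rows. For an operator $M$ and a symmetric operator $T$, set*

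$$\rho_s(M)=\max_Z\|MZ\|_F,\qquad \tau_s(T)=\max_Z\langle Z,TZ\rangle .$$

Thus $\tau_s(M^\top M)=\rho_s(M)^2$.

Suppose that $T$ has range $1$ and that its blocks have norm at most $1$ and take at most $L$ values. Then $T$ is a sum of at most $L$ maps $X\mapsto AXW$, where $\|W\|\le 1$ and $A$ is a zero-one matrix of range $1$. Hence

$$\|TX\|_2\le(\Delta+1)L\,\|X\|_2 . \tag{2}$$

### 2.3 Sparse Random Graphs

**Definition 2.3 (Spread Random Graph).** *A random graph $G$ on $[n]$ is $\kappa$-spread if $\mathbb P(F\subseteq G)\le(\kappa/n)^{|F|}$ for every set $F$ of node pairs.*

Erdős–Rényi graphs and stochastic block models with edge probabilities at most $\kappa/n$ are $\kappa$-spread. So is the uniformly random $\Delta$-regular graph, with $\kappa$ depending on $\Delta$. Indeed, $f$ given edges appear in the configuration model with probability at most $\Delta^{2f}/\prod_{j\le f}(\Delta n-2j+1)\le(e\Delta/n)^f$, and this model is simple with probability bounded away from zero (Bollobás, 1980).

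From now on, $\kappa,\Delta\ge2$ are fixed, $G$ is $\kappa$-spread, and $n$ is large. The graph $H$ is any subgraph of $G$ with maximum degree at most $\Delta$.

A statement holds *with high probability* if, on a single event of probability $1-o(1)$, it holds for all such $H$ and all operators in question. Constants may depend on $\kappa$, $\Delta$, the range, and the accuracy parameters. They never depend on $n$, $d$, $K$, $b$, or $L$. We always have $L\ge2$, so constant factors can be absorbed into powers of $L$.

We need two standard facts.

**Lemma 2.4 (Local Sparsity).** *Let $g=\lfloor\log n/(4\log\kappa)\rfloor$. For every $q\in\mathbb N$ there is $\beta>0$ such that, with high probability,*

*(a) at most $\sqrt n$ nodes of $G$ lie on cycles of length at most $g$;*

*(b) every set of $v\le\beta n$ nodes spans at most $(1+1/q)v$ edges of $G$.*

*Proof.* The expected number of nodes in (a) is at most $\sum_{k\le g}\kappa^k/2\le n^{1/4}$, and Markov's inequality applies. For $e\kappa\beta\le1$, a union bound shows that (b) fails with probability at most

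$$\sum_{v\le\beta n}\Big(\frac{en}{v}\Big)^v\Big(\frac{e\kappa v}{n}\Big)^{(1+1/q)v}\le\sum_{v\le\beta n}\Big(e^3\kappa^2(v/n)^{1/q}\Big)^v .$$

This tends to zero if $e^3\kappa^2\beta^{1/q}\le1/2$. ∎

## 3 Related Work

**Rank Collapse and Over-Smoothing.** Oono and Suzuki (2020) and Cai and Wang (2020) prove over-smoothing for sufficiently small feature transformations. Di Giovanni et al. (2023) and Roth and Liebig (2023) study normalized representations and remove this restriction for linear models. Wu et al. (2023) treat attention, and Zhang et al. (2026) study the numerical rank of linear and non-negative networks. These results rest on a single aggregation matrix or on a common dominant eigenvector. We assume neither.

**Changing the Computational Graph.** Roth et al. (2024) and Roth and Liebig (2025) prove that multiple computational graphs produce linearly independent node representations. Sheaf diffusion (Bodnar et al., 2022) gives every edge its own transformation. We are not aware of an earlier width-independent bound on the amplified rank for arbitrary weights in (1).

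**Spectra of Random Graphs.** Friedman (2008) proves that, for $\Delta\ge3$ and with high probability, all but the largest eigenvalue of a random $\Delta$-regular graph have absolute value at most $2\sqrt{\Delta-1}+o(1)$. Bordenave and Collins (2019) and Chen et al. (2024) allow matrix coefficients, and Dogon and Maor (2026) consider irregular graphs. In these works, the placement of the coefficients is part of the random model. A trained network chooses it after seeing the graph, among exponentially many options, and can create new outlying eigenvalues.

**Area Laws.** Our rank bound resembles an area law, in which a spectral gap bounds the entanglement of an eigenvector (Hastings, 2007). Aharonov et al. (2014) show that a bounded number of Kronecker terms does not imply such a bound in general. Example 6.2 is a variant of their expander-based idea.

**Techniques We Build On.** Lemma 4.1 is a form of operator norm localization (Chen et al., 2008). Equation (4) is a weighted Ihara–Bass identity (Watanabe and Fukumizu, 2009; Anantharaman, 2017). Backhausz and Szegedy (2019) constrain almost eigenvectors of random regular graphs by counting arguments. Huang and Yau (2024) combine edge resampling with resolvents of trees. Our edge prediction argument draws on these last two ideas.

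## 4 Amplified Representations Have Bounded Stable Rank

*We show that a representation whose gain exceeds the local amplification is spread over many nodes and is correlated across many edges. These correlations remain visible when the edges are hidden. At high stable rank they would reveal the hidden edges, which is too unlikely in a random graph.*

### 4.1 The Effect of Small Node Sets

By Lemma 2.4, small node sets induce graphs that are close to forests. On such graphs, the norm of an operator is almost attained on boundedly many nodes.

**Lemma 4.1 (Localization).** *Let $J$ be a finite graph with maximum degree at most $\Delta$ in which any $v$ nodes span at most $(1+1/q)v$ edges. Let $T$ be symmetric of range $1$ on $J$ with $\|T_{ij}\|\le1$. Then*

$$\|T\|\le\max_S\|T_S\|+3\Delta/q,$$

*where $S$ ranges over connected sets of at most $\Delta^{q^2}$ nodes.*

*Proof.* Let $\|X\|_F=1$ and give the edge $ij$ the weight $\|x_i\|\|x_j\|$. The total weight $w$ is at most $\Delta/2$. Build a spanning forest $F$ greedily in order of decreasing weight. Call an edge *long* if its endpoints have distance greater than $q$ in $F$.

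For $u\ge0$, let $J_u$ consist of the edges of weight greater than $u$. Then $F\cap J_u$ is a spanning forest of $J_u$. Consider a component of $J_u$ that has $v$ nodes and contains a long edge. It satisfies $v>q$ and has at least $v$ edges, of which at most $v/q+1\le2v/q$ lie outside $F$. So at most a fraction $2/q$ of the edges of $J_u$ are long. Integrating over $u$, the long edges have total weight at most $2w/q$.

Root each tree of $F$ and choose a uniformly random residue modulo $q^2$. Separate every node whose depth has this residue from its parent. The resulting pieces are connected and have at most $\Delta^{q^2}$ nodes. An edge that is not long joins different pieces with probability at most $1/q$. For some residue, the edges between pieces therefore have weight at most $3w/q$. Splitting the quadratic form along these pieces gives $|\langle X,TX\rangle|\le\max_S\|T_S\|+6w/q$. ∎

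### 4.2 The Effect of a Single Edge

Let $T$ be symmetric of range $1$ on $H$ with $\|T_{ij}\|\le1$. Let $\tilde H$ be the universal cover of $H$, with one tree for each component. Let $\tilde T$ be the operator that places on each node and edge of $\tilde H$ the block of its image. In this subsection we assume

$$\|\tilde T\|\le\lambda-2\gamma\qquad\text{for some }\lambda\le1\text{ and }\gamma>0 .$$

For a directed edge $(i,j)$, delete a lift of it from $\tilde H$ and restrict $\tilde T$ to the side containing $i$. Call this restriction $\tilde T^{ij}$, and define

$$\Gamma_{ij}=\big((\lambda-\tilde T^{ij})^{-1}\big)_{ii},\qquad m_{ij}=x_i-\Gamma_{ij}T_{ij}x_j .$$

The *cavity message* $m_{ij}$ is the state of $i$ after removing the response to its neighbor $j$. For an approximate eigenvector, the two messages of an edge are correlated on average.

**Lemma 4.2 (Cavity Identity).** *There are matrices $N_{ij}$ with $\|N_{ij}\|\le2\gamma^{-2}$ such that every $X$ satisfies*

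$$\Big|\,\|X\|_F^2-\sum_{(i,j)}\langle m_{ij},N_{ij}m_{ji}\rangle\Big|\le\gamma^{-2}\|(\lambda-T)X\|_F\|X\|_F, \tag{3}$$

*where the sum is over directed edges. For every $\eta>0$ there is a radius, depending only on $\gamma$ and $\eta$, with the following property. If two directed edges have isomorphic neighborhoods of this radius in $\tilde H$, including their blocks, then their matrices $N$ differ by at most $\eta$ in norm.*

*Proof.* Let $R=(\lambda-\tilde T)^{-1}$ and $Q=R^2=-\partial_\lambda R$. Their blocks at a node or an edge do not depend on the chosen lift. For an edge $e=ij$, let $R_e$ be the principal $2d\times2d$ submatrix of $R$, and let $x_e=(x_i,x_j)$. With $\Sigma_{ij}=T_{ij}\Gamma_{ji}T_{ji}$, Schur complements on the tree give

$$R_{ii}^{-1}=\lambda-T_{ii}-\sum_{j\sim i}\Sigma_{ij},\qquad\Gamma_{ij}^{-1}=R_{ii}^{-1}+\Sigma_{ij},\qquad R_e^{-1}=\begin{pmatrix}\Gamma_{ij}^{-1}&-T_{ij}\\-T_{ji}&\Gamma_{ji}^{-1}\end{pmatrix}.$$

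Comparing blocks, we obtain

$$\langle X,(\lambda-T)X\rangle=\sum_e\langle x_e,R_e^{-1}x_e\rangle-\sum_i(\deg i-1)\langle x_i,R_{ii}^{-1}x_i\rangle . \tag{4}$$

Set $h_i=R_{ii}^{-1}x_i$ and $h_{ij}=\Gamma_{ij}^{-1}m_{ij}$, so that $R_e^{-1}x_e=(h_{ij},h_{ji})$. Equation (4) holds for all $\lambda>\|\tilde T\|$. Differentiating it in $\lambda$ with $X$ fixed yields

$$\|X\|_F^2=\sum_{(i,j)}\big(\langle h_{ij},Q_{ij}h_{ji}\rangle+\langle h_{ij},Q_{ii}h_{ij}\rangle\big)-\sum_i(\deg i-1)\langle h_i,Q_{ii}h_i\rangle .$$

Let $\xi=(\lambda-T)X$. The Schur complement formulas show that

$$h_{ij}=h_i-T_{ij}m_{ji},\qquad\sum_{j\sim i}T_{ij}m_{ji}=h_i-\xi_i .$$

It follows that

$$\sum_{j\sim i}\langle h_{ij},Q_{ii}h_{ij}\rangle=\langle(\deg i-1)h_i+\xi_i,\;Q_{ii}h_i\rangle-\sum_{j\sim i}\langle h_{ij},Q_{ii}T_{ij}m_{ji}\rangle .$$

Substituting this, we arrive at

$$\|X\|_F^2=\sum_{(i,j)}\langle m_{ij},N_{ij}m_{ji}\rangle+\sum_i\langle\xi_i,Q_{ii}h_i\rangle,\qquad N_{ij}=\Gamma_{ij}^{-1}\big(Q_{ij}\Gamma_{ji}^{-1}-Q_{ii}T_{ij}\big).$$

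The spectra of $R$, $R_{ii}$, and $\Gamma_{ij}$ lie in $[1/2,1/(2\gamma)]$. This gives (3) and the bound on $N_{ij}$.

The Neumann series of $\Gamma_{ij}$ and $Q$ converge geometrically, with bounds that depend only on $\gamma$. Their first $k$ terms depend only on the neighborhood of radius $k$. Since $\|\Gamma_{ij}^{-1}\|\le2$, the last claim follows. ∎

### 4.3 A Single Iteration

We first consider operators that have a short description.

**Definition 4.3 (Simple Operator).** *An operator $T$ is $L$-simple if it is symmetric of range $1$, satisfies $0\preceq T\preceq I$, has entries in $\frac1n\mathbb Z$, and its blocks take at most $L$ values.*

The zero block counts as one of these values. The following proposition is the central step.

**Proposition 4.4 (Approximate Eigenvectors Have Bounded Stable Rank).** *For every $\gamma>0$ there are constants $s,\delta,c,C>0$ such that the following holds with high probability. Let $T$ be $L$-simple of width $d\le n^c$, and let $\tau_s(T)+3\gamma\le\lambda\le1$. If $\|(\lambda-T)X\|_F\le\delta\|X\|_F$, then*

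$$\|X\|_F^2\le L^C\|X\|_2^2 .$$

*Proof.* Set $q=\lceil3\Delta/\gamma\rceil$, $s=\Delta^{q^2}$, and $\rho=\lambda-2\gamma$. We work on the event of Lemma 2.4. The constants $\delta$, $c$, and $C$ are fixed last, in this order.

Suppose that the claim fails for some $X$, scaled so that

$$\|X\|_F^2=n,\qquad\|X\|_2^2<L^{-C}n .$$

The stable rank is at most $d$, so $L\le d\le n^c$. Write $\xi=(\lambda-T)X$.

*Step 1: $X$ is spread out.* Since $T\succeq0$, Lemmas 2.4(b) and 4.1 give $\|T_{S'}\|\le\tau_s(T)+\gamma\le\rho$ whenever $|S'|\le\beta n$. If $S'$ is the $k$-neighborhood of $S$, then $1_ST^k=1_S(T_{S'})^k$. We also have $\|(\lambda^k-T^k)X\|_F\le k\delta\sqrt n$. Dividing by $\lambda^k$ gives

$$\|1_SX\|_F\le\big((1-\gamma)^k+k\gamma^{-k}\delta\big)\sqrt n\qquad\text{whenever }|S|\le\beta\Delta^{-k-1}n. \tag{5}$$

*Step 2: Removing short cycles.* Let $S_0$ be the set of nodes on cycles of length at most $g$, and let $T'=T_{[n]\setminus S_0}$. This operator is $L$-simple and satisfies $\tau_s(T')\le\tau_s(T)$. Moreover, $\|(T-T')X\|_F\le\|1_SX\|_F$, where $S$ consists of $S_0$ and its neighbors and has $O(\sqrt n)$ nodes.

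By (5), we can make $\|(\lambda-T')X\|_F/\sqrt n$ smaller than any given constant by choosing $k$ large and then $\delta$ small. It therefore suffices to treat graphs $H$ without cycles of length at most $g$.

For such $H$, every connected set of at most $s$ nodes in $\tilde H$ maps isomorphically onto an induced subtree of $H$. Lemma 4.1, applied to the finite subforests of $\tilde H$, gives $\|\tilde T\|\le\rho$. So Lemma 4.2 applies, and for $\delta\le\gamma^2/4$,

$$\sum_{(i,j)}\langle m_{ij},N_{ij}m_{ji}\rangle\ge3n/4. \tag{6}$$

*Step 3: Fixing the accuracy.* We have $\|m_{ij}\|\le(\|x_i\|+\|x_j\|)/\gamma$. By the Cauchy–Schwarz inequality, there is a constant $B=B(\gamma,\Delta)\ge1$ with two properties:

(i) For every node set $S$, the directed edges inside $S$ contribute at most $B\|1_SX\|_F^2$ to (6).

(ii) Let $\eta\le1$, let $\|\hat N_{ij}-N_{ij}\|\le\eta$, and let $\sum_{(i,j)}\|\hat m_{ij}-m_{ij}\|^2\le\eta^2n$. Replacing $m,N$ by $\hat m,\hat N$ changes the terms of (6) by at most $B\eta n$ in total absolute value.

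Fix $\eta=1/(4B)$. A neighborhood of constant radius has at most $L^{C_1}$ isomorphism types, for some constant $C_1$. Apply the last part of Lemma 4.2 with accuracy $\eta/2$, choose one matrix $N_{ij}$ for each type, and round its entries to $\frac1n\mathbb Z$. This gives a set $\mathcal N$ of at most $L^{C_1}$ matrices of norm at most $3\gamma^{-2}$. Every $N_{ij}$ is within $\eta$ of some $\hat N_{ij}\in\mathcal N$.

*Step 4: Hiding edges.* Choose a constant $\ell$ such that $\theta=(1-\gamma)^\ell/\gamma$ satisfies $4\theta\sqrt\Delta\le\eta$. Greedily partition the edges of $H$ into a constant number $D$ of classes $E_a$, such that distinct edges in one class have distance greater than $\ell$. Let $T_a$ arise from $T$ by setting the blocks on the edges of $E_a$ to zero. Define

$$Y_a=X-\sum_{k=0}^{\ell-1}\lambda^{-k-1}T_a^k(T-T_a)X .$$

The non-zero rows of $(T-T_a)X$ lie at the endpoints of $E_a$, and row $i$ equals $T_{ij}x_j$ for $ij\in E_a$. In particular,

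$$\sum_a\|(T-T_a)X\|_F^2\le\Delta n . \tag{7}$$

Let $ij\in E_a$. In $H-E_a$, no other endpoint of $E_a$ lies within distance $\ell$ of $i$. For $j$, this follows from the absence of short cycles. Hence

$$(Y_a)_i=x_i-\sum_{k<\ell}\lambda^{-k-1}(T_a^k)_{ii}T_{ij}x_j .$$

The matrices $\lambda^{-k-1}(T_a^k)_{ii}$ are the first $\ell$ terms of the Neumann series of $\Gamma_{ij}$. Its tail has norm at most $(\rho/\lambda)^\ell/(2\gamma)\le\theta$. Therefore

$$\|(Y_a)_i-m_{ij}\|\le\theta\|x_j\| . \tag{8}$$

*Step 5: Describing $Y_a$ without the hidden edges.* The lift of $T_a$ to $\tilde H$ is a direct sum of principal submatrices of $\tilde T$, so its norm is at most $\rho$. Closed walks of length at most $g$ lift to closed walks. With $g'=2\lfloor g/2\rfloor$, this gives $\operatorname{tr}T_a^{g'}\le nd\rho^{g'}$.

The number of eigenvalues of $T_a$ with absolute value greater than $\lambda-\gamma$ is thus at most $nd(1-\gamma)^{g'}$. For small $c$, this is at most $n$. Let $\mathcal O_a$ be spanned by $n$ orthonormal eigenvectors of $T_a$ with the largest absolute eigenvalues, chosen by a fixed rule.

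A telescoping sum gives

$$(\lambda-T_a)Y_a=\xi+(T_a/\lambda)^\ell(T-T_a)X .$$

On the orthogonal complement of $\mathcal O_a$, the operator $T_a$ has norm at most $\lambda-\gamma$. Hence

$$\operatorname{dist}(Y_a,\mathcal O_a)\le\delta\sqrt n/\gamma+\theta\|(T-T_a)X\|_F .$$

By its definition and (2), $Y_a$ lies in the convex set

$$\mathcal C=\{Y:\ \|Y\|_F\le C_2\sqrt n,\ \ \|Y\|_2^2\le L^{C_2-C}n\}$$

for a constant $C_2\ge 1$ that does not depend on $C$. Take a $\delta\sqrt n$-net of the ball of radius $C_2\sqrt n$ in $\mathcal O_a$, and move each net point to its nearest point in $\mathcal C$. By convexity, this does not increase distances to $Y_a$. We obtain a list of at most $(3C_2/\delta)^n$ elements of $\mathcal C$ that depends only on $T_a$ and $L$. It contains a matrix $\hat Y_a$ with

$$\|\hat Y_a-Y_a\|_F\le2\delta\sqrt n/\gamma+\theta\|(T-T_a)X\|_F . \tag{9}$$

For $ij\in E_a$, set $\hat m_{ij}=(\hat Y_a)_i$. Each class is a matching, so (7), (8), and (9) give, for small $\delta$,

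$$\Big(\sum_{(i,j)}\|\hat m_{ij}-m_{ij}\|^2\Big)^{1/2}\le2\theta\sqrt{\Delta n}+2\delta\sqrt{Dn}/\gamma\le\eta\sqrt n .$$

*Step 6: Predicting the hidden edges.* Call a directed edge *predicted* if $\langle\hat m_{ij},\hat N_{ij}\hat m_{ji}\rangle\ge1/(4\Delta)$. By (ii), all other directed edges together contribute at most $n/4+n/4$ to (6). The predicted edges thus contribute at least $n/4$. By (i), the set $S$ of their endpoints satisfies $\|1_SX\|_F^2\ge\eta n$.

Choose $k$ large and then $\delta$ small, so that the factor in (5) is less than $\sqrt\eta$. Then $|S|>\beta\Delta^{-k-1}n$. Hence some class $E_a$ contains at least $\alpha n$ edges with a predicted direction, where $\alpha=\beta\Delta^{-k-1}/(2D)$. All of them belong to

$$\mathcal P=\Big\{\{i,j\}:\ \langle(\hat Y_a)_i,N(\hat Y_a)_j\rangle\ge\tfrac1{4\Delta}\text{ for some }N\in\mathcal N\Big\}.$$

This set of node pairs is small because $\hat Y_a\in\mathcal C$:

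$$|\mathcal P|\le16\Delta^2\sum_{N\in\mathcal N}\|\hat Y_aN\hat Y_a^\top\|_F^2\le144\Delta^2\gamma^{-4}L^{C_1}\|\hat Y_a\|_2^2\|\hat Y_a\|_F^2\le L^{C_3-C}n^2 .$$

Here $C_3$ does not depend on $C$. We have shown that $G$ contains $H_0=H-E_a$ and at least $\alpha n$ further edges from $\mathcal P$.

*Step 7: Such predictions are unlikely.* Given $L$ and $H_0$, the set $\mathcal P$ is determined by three choices.

- The width $d$, the block values, and the set $\mathcal N$. These consist of $O(n^{c(C_1+3)})$ numbers with $O(n)$ options each. For small $c$, there are at most $2^n$ options in total.
- The placement of the block values on $H_0$, which determines $T_a$. There are at most $L^{(\Delta+1)n}$ options.
- The element $\hat Y_a$ of the list from Step 5, with at most $(3C_2/\delta)^n$ options.

This leaves at most $L^{C_4n}$ candidates for $\mathcal P$, where $C_4$ does not depend on $C$. Summing over all graphs $H_0$, with $|H_0|$ the number of edges,

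$$\sum_{H_0}(\kappa/n)^{|H_0|}\le(1+\kappa/n)^{n^2}\le e^{\kappa n}.$$

We apply Definition 2.3 to $H_0$ together with $\lceil\alpha n\rceil$ further pairs from $\mathcal P$. For sufficiently large $C$, the conclusion of Step 6 has probability at most

$$\sum_{L\ge2}e^{\kappa n}L^{C_4n}\Big(\frac{e\kappa L^{C_3-C}}{\alpha}\Big)^{\alpha n}\le\sum_{L\ge2}L^{-n}=o(1).\qquad∎$$

Informally, describing the learned weights costs $O(\log L)$ bits per edge. A representation of stable rank $r$ saves about $\log r$ bits on a constant fraction of the edges. This is why $r$ can only be polynomial in $L$.

### 4.4 Repeated Iterations

We now allow arbitrary representations and any constant range.

**Proposition 4.5 (Quadratic Forms).** *For every $t\in\mathbb N$ and $\varepsilon>0$ there are constants $s,c,C>0$ such that the following holds with high probability. Let $\Phi$ be symmetric of range $t$ and width $d\le n^c$, with $\|\Phi\|\le1$ and at most $L$ block values. Then every $X$ satisfies*

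$$\langle X,\Phi X\rangle\le(\tau_s(\Phi)+\varepsilon)\|X\|_F^2+L^C\|X\|_2^2 . \tag{10}$$

*Proof.* We treat three cases of increasing generality.

*Simple operators.* Let $\Phi=T$ be $L$-simple and $\|X\|_F=1$. Apply Proposition 4.4 with $\gamma=\varepsilon/5$, where we may assume $\delta\le\gamma\le1$. Fix points $\lambda_1,\dots,\lambda_m\in[0,1]$ and continuous functions $\varphi_j$ with $\sum_j\varphi_j^2=1$ on $[0,1]$, such that $\varphi_j$ is supported within $\delta/2$ of $\lambda_j$. Fix polynomials $p_j$ that approximate $\varphi_j$ on $[0,1]$ within $\omega>0$. Then $X_j=p_j(T)X$ satisfies

$$\|(\lambda_j-T)X_j\|_F\le\tfrac\delta2\|X_j\|_F+2\omega .$$

Let $\lambda_j\ge\tau_s(T)+3\gamma$. Either $\|X_j\|_F\le4\omega/\delta$, or Proposition 4.4 applies to $X_j$. Using (2) to bound $\|X_j\|_2$, both alternatives give $\|\varphi_j(T)X\|_F\le5\omega/\delta+L^{C'}\|X\|_2$ for a constant $C'$. Therefore

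$$\langle X,TX\rangle=\sum_j\langle\varphi_j(T)X,T\varphi_j(T)X\rangle\le\tau_s(T)+4\gamma+50m\omega^2/\delta^2+2mL^{2C'}\|X\|_2^2 .$$

A small constant $\omega$ yields (10).

*Range one.* Let $T$ be symmetric of range $1$, with norm at most a constant $B_0$ and at most $L$ block values. Round the entries of $I/2+T/(3B_0)$ to $\frac1n\mathbb Z$. This changes the operator by at most $(\Delta+1)d/n=o(1)$ in norm, and the result is $2L$-simple. The first case, with accuracy $\varepsilon/(6B_0)$, gives (10) for $T$.

*Range $t$.* Let $B_u$ be the ball of radius $t$ around $u$, and let $D_0=\Delta^{t+1}$. Give each node $i$ a total of $D_0$ slots of width $d$. There is one slot $z_{i,u}$ for each $u\in B_i$, and the other slots are unused. Define an isometry $V$ by

$$(VX)_{i,u}=x_u/\sqrt{|B_u|},$$

with zeros in the unused slots. The matrix $VX$ is a concatenation of $D_0$ matrices of the form $AX$ with $\|A\|_2\le1$. Hence $\|VX\|_2^2\le D_0\|X\|_2^2$.

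Define symmetric operators $\Phi'$ and $\Lambda$ of range $1$ by

$$\langle Z,\Phi'Z\rangle=\sum_i\sum_{u\in B_i}\sqrt{|B_i||B_u|}\,\langle z_{i,i},\Phi_{iu}z_{i,u}\rangle,$$

$$\langle Z,\Lambda Z\rangle=\sum_u\ \sum_{\text{edges }ij\text{ in }B_u}\|z_{i,u}-z_{j,u}\|^2+\sum_{\text{unused slots }z}\|z\|^2 .$$

Then $V^\top\Phi'V=\Phi$ and $\|\Phi'\|\le D_0^2$. Each ball is connected and has at most $D_0$ nodes. So the kernel of $\Lambda$ is the image of $V$, and the non-zero eigenvalues of $\Lambda$ are at least $D_0^{-2}$.

Let $T=\Phi'-\mu\Lambda$ with $\mu=8D_0^6/\varepsilon$. This operator has bounded norm and $L^{O(1)}$ block values, and $\langle VX,TVX\rangle=\langle X,\Phi X\rangle$.

Let $Z$ have norm $1$ and at most $s$ non-zero rows. Write $Z=VZ_0+Z_1$ with $Z_0=V^\top Z$. Since $Z_0$ has at most $sD_0$ non-zero rows,

$$\langle Z,TZ\rangle\le\tau_{sD_0}(\Phi)+4D_0^2\|Z_1\|_F-\mu D_0^{-2}\|Z_1\|_F^2\le\tau_{sD_0}(\Phi)+\varepsilon/2 .$$

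Apply the second case to $T$ and $VX$ with accuracy $\varepsilon/2$. After adjusting $s$, $c$, and $C$, this proves (10). ∎

## 5 Limitations of Multiple Computational Graphs

*We now apply our bound to SCA, rank collapse, and the vanishing norm of representations.*

### 5.1 Shared Component Amplification

For a single computational graph, the amplified signals do not depend on the feature transformation. The following theorem extends this to $K$ graphs.

**Theorem 5.1 (SCA for Multiple Computational Graphs).** *For every $t\in\mathbb N$ and $\varepsilon\in(0,1)$ there are constants $s,c,C>0$ such that the following holds with high probability. For all $K$ and all $A_1,\dots,A_K$ of range $t$ and overlap $b$, there is a subspace $U\subseteq\mathbb R^n$ of dimension at most*

$$r=(3K/b)^{Cb}$$

*with the following property. For all $d\le n^c$, all $W_1,\dots,W_K\in\mathbb R^{d\times d}$, and all $X$ whose columns are orthogonal to $U$, the operator (1) satisfies*

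$$\|MX\|_F\le\big(\rho_s(M)+\varepsilon\|M\|\big)\|X\|_F .$$

*Proof.* Let $L=(3K/b)^b$, which is at least $\binom Kb$ and at least $3^b$.

First let $\|M\|=1$. Each block of $M$ lies in the unit ball of the span of $b$ of the matrices $W_k^\top$. Replace each non-zero block by a nearby point of an $\omega$-net of that ball in the spectral norm. The resulting operator $\hat M$ has at most $\binom Kb(3/\omega)^b+1$ block values and satisfies $\|M-\hat M\|\le\Delta^{t+1}\omega$.

For constant $\omega$, the operator $\hat M^\top\hat M$ has range $2t$ and $L^{O(1)}$ block values. Apply Proposition 4.5 to $\hat M^\top\hat M/4$, with small $\omega$ and small accuracy. By homogeneity, we obtain constants $s,c',C'$ such that

$$\|MX\|_F^2\le\Big(\rho_s(M)^2+\frac{\varepsilon^3}{4}\|M\|^2\Big)\|X\|_F^2+L^{C'}\|M\|^2\|X\|_2^2$$

for all feature transformations of width at most $n^{c'}$. Since $1-(1+\varepsilon)^{-2}\ge\varepsilon/2$, there is a constant $C''$ with

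$$\|M\|\le\frac1\varepsilon,\quad\rho_s(M)\le\frac1{1+\varepsilon},\quad\|MX\|_F\ge\|X\|_F\quad\Longrightarrow\quad\|X\|_F^2\le L^{C''}\|X\|_2^2 . \tag{11}$$

Set $c=c'/2$ and $\nu=\lceil2L^{C''}\rceil+1$. If $\nu>n^c$, we take $U=\mathbb R^n$, whose dimension is less than $\nu^{1/c}$. Otherwise we construct $U$ greedily, starting from $U_0=\{0\}$.

Suppose that $U_{j-1}$ lacks the required property. Choose a violating pair $M_j,X_j$ of width at most $n^c$. Scale it so that $\|X_j\|_F=1$ and $\rho_s(M_j)+\varepsilon\|M_j\|=1$. This pair satisfies the hypotheses of (11). Let $U_j$ be spanned by $U_{j-1}$ and the left singular vectors of $X_j$ with singular value at least $1/\nu$. There are at most $\nu^2$ such vectors.

Assume that this process runs for $\nu$ steps, and let $X=[X_1\ \cdots\ X_\nu]$. For $i<j$ we have $\|X_i^\top X_j\|_2\le1/\nu$. Hence $\|X\|_2^2\le2$, while $\|X\|_F^2=\nu$.

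Let $M$ use the same computational graphs and the block-diagonal sums of the chosen feature transformations. Its width is at most $n^{c'}$. Its norm and its local amplification are the maxima of those of the $M_j$. So $M$ and $X$ satisfy the hypotheses of (11), which gives $\nu\le2L^{C''}$, a contradiction.

The process therefore stops with $\dim U\le\nu^3$. In both cases, $\dim U\le L^C$ for a constant $C$. ∎

All computational graphs are covered on a single event. They may thus be trained on the given graph or computed from the current features, as for attention and LMGCs.

The theorem also constrains arbitrary non-linear MPNNs with $d$ input and output channels. Wherever it exists, the Jacobian $J$ of $t$ iterations has the form (1) with $K=d^2$ and matrix units as the $W_k$. At every such input, it has at most $d\cdot3^{Cd^2}$ singular values above $\rho_s(J)+\varepsilon\|J\|$, however large the graph is.

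### 5.2 Component Dominance and Rank Collapse

If few components dominate, strong local amplification can occur in only a few places. This allows us to remove $\rho_s$ from the statement.

**Theorem 5.2 (Component Dominance Causes Rank Collapse).** *On the event of Theorem 5.1, let $M$ be any operator covered by that theorem, and let $0\le p<nd$. There is an orthogonal projection $P$ on $\mathbb R^n$ of rank at most $r+s\Delta^{2t+1}p$ such that every $X$ satisfies*

$$\|(I-P)MX\|_F\le\big(\sigma_{p+1}(M)+\varepsilon\|M\|\big)\|X\|_F .$$

*Proof.* Let $\sigma=\sigma_{p+1}(M)$. Consider representations $Z$ with norm $1$, at most $s$ non-zero rows, and $\|M^\top Z\|_F>\sigma$. Choose a maximal family of them whose supports have pairwise distance greater than $2t$. Its members are orthogonal, and so are their images under $M^\top$. By the Courant–Fischer theorem, the family has at most $p$ members.

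Let $S$ be the $2t$-neighborhood of their supports, so that $|S|\le s\Delta^{2t+1}p$. By maximality, $M'=M^\top1_{[n]\setminus S}$ satisfies $\rho_s(M')\le\sigma$. It has the form (1) with range $t$ and overlap $b$, and $\|M'\|\le\|M\|$.

Let $U$ be the subspace of Theorem 5.1 for the computational graphs of $M'$. Let $P$ project onto $U+\mathbb R^S$. Then $M^\top(I-P)=M'(I-P)$ has norm at most $\sigma+\varepsilon\|M\|$. Transposing proves the claim. ∎

Now consider a deep network $X^{(l)}=M^{(l)}X^{(l-1)}$. Each iteration has its own $K$ computational graphs of range $1$ and its own feature transformations. Assume $l\ge t$ and $X^{(l)}\ne0$, and let $M=M^{(l)}\cdots M^{(l-t+1)}$.

We measure CD by the *sensitivity* $\chi$ of the last $t$ iterations. This is the norm of the derivative of $X\mapsto MX/\|MX\|_F$ at $X^{(l-t)}/\|X^{(l-t)}\|_F$. It is small when these iterations suppress all perturbations relative to the current representation.

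**Corollary 5.3 (Rank Collapse at Any Depth).** *For every $t\in\mathbb N$ and $\varepsilon\in(0,1)$ there are constants $c,C>0$ such that the following holds with high probability. For every such network of width at most $n^c$, there is a matrix $Z$ with*

$$\Big\|\frac{X^{(l)}}{\|X^{(l)}\|_F}-Z\Big\|_F\le2\chi+\varepsilon .$$

*Its rank is at most $(2K)^C$ if every iteration has overlap $1$, and at most $e^{CK^t}$ in general.*

*Proof.* Scale $M$ to norm $1$. Let $Y=X^{(l)}/\|X^{(l)}\|_F$, and let $\Pi_Y^\perp$ project representations onto the orthogonal complement of $Y$. The derivative in question is $\Pi_Y^\perp M$ divided by a positive number that is at most $1$. Since $M-\Pi_Y^\perp M$ has rank one,

$$\sigma_2(M)\le\|\Pi_Y^\perp M\|\le\chi .$$

Let $Y_1$ be a top left singular vector of $M$. Then $\|\Pi_Y^\perp Y_1\|_F\le\chi$, so $Y$ is within $\chi$ of $\langle Y,Y_1\rangle Y_1$. Theorem 5.2 with $p=1$ gives $\|(I-P)Y_1\|_F\le\chi+\varepsilon$. We take $Z=PY$. The rank bounds follow from the number of terms and the overlap of a composition (Section 2.2). ∎

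For example, suppose all iterations equal $M_0$, and $\|\lambda^{-t}M_0^t-\Pi\|\le\omega(t)\to0$ for a rank-one operator $\Pi$. For almost every input, the normalized iterates converge up to sign to a unit vector in the image of $\Pi$. Hence $\limsup_{l\to\infty}\chi\le\omega(t)$. The approximate rank at infinite depth is therefore bounded in terms of $K$ and the rate $\omega$, and additional width does not raise this bound.

### 5.3 Vanishing Norm

For bounded messages, the local amplification has an explicit bound. This yields a statement that includes non-linear activation functions.

**Corollary 5.4 (Bounded Messages).** *Let $\varepsilon\in(0,1)$, and take $c$ and $r$ from Theorem 5.1 with $t=1$. The following holds with high probability.*

*(a) Let $M$ have the form (1) with range $1$, width at most $n^c$, zero diagonal blocks, and $\|M_{ij}\|\le1/\Delta$. Let $\phi$ act entrywise with $|\phi(x)|\le|x|$. Then*

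$$\|\phi(MX)\|_F\le\Big(\frac{2\sqrt{\Delta-1}}{\Delta}+\varepsilon\Big)\|X\|_F+\sqrt r\,\|X\|_2 .$$

*(b) Every $n\times n$ matrix with entries in $[-1,1]$ that is supported on the edges of $H$ has at most a constant number of singular values above $2\sqrt{\Delta-1}+\varepsilon\Delta$.*

*Proof.* Apply Lemma 2.4(b) with $q>s(\Delta+1)$. Any $s$ nodes and their neighbors then span a graph with at most one cycle in each component. Orient its edges so that every out-degree is at most $1$. With $a=\sqrt{\Delta-1}$, sum the inequality $2|z_iz_j|\le az_i^2+z_j^2/a$ over all arcs $i\to j$. This bounds the norm of its adjacency matrix by $2\sqrt{\Delta-1}$. Hence every $M$ of range $1$ with zero diagonal blocks satisfies

$$\rho_s(M)\le2\sqrt{\Delta-1}\,\max_{i,j}\|M_{ij}\| . \tag{12}$$

For (a), we have $\|M\|\le1$. Split the columns of $X$ into their parts in $U$ and in $U^\perp$. The first part has Frobenius norm at most $\sqrt r\|X\|_2$, and Theorem 5.1 applies to the second. For (b), apply Theorem 5.1 with $K=d=1$ and use the Courant–Fischer theorem. ∎

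Part (a) covers every MRS-GCN with $\|W_k\|\le1$ on a random $\Delta$-regular graph. For $\Delta\ge3$, each iteration either shrinks the norm by a constant factor or receives a representation of stable rank $O(r)$. The factor $2\sqrt{\Delta-1}/\Delta$ is the one that Friedman's theorem gives for non-constant signals in the unsplit GCN.

## 6 Avoiding Rank Collapse

*We give four constructions that sustain a high rank. Each shows that one feature of our results cannot be removed.*

Let $M$ have range $1$, with $\|M\|=1$, $\sigma_2(M)\le1-2\varepsilon$, and $MX=X$. Theorem 5.2 with $p=1$ gives $\|PX\|_F^2\ge\varepsilon\|X\|_F^2$, and therefore

$$\|X\|_F^2/\|X\|_2^2\le(r+s\Delta^3)/\varepsilon . \tag{13}$$

In Examples 6.1, 6.3, and 6.4, $A$ is the adjacency matrix of a random $\Delta$-regular graph with $\Delta\ge3$. By Friedman's theorem, $\sigma_2(A/\Delta)$ is bounded away from $1$ with high probability.

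**Example 6.1 (Many Computational Graphs).** Assign colors $f(i)\in[d]$ to the nodes as evenly as possible. On each edge, set $M_{ij}=\Delta^{-1}e_{f(i)}e_{f(j)}^\top$. This is an MRS with $K=d^2$, and its non-zero spectrum is that of $A/\Delta$. The representation $x_i=e_{f(i)}$ is fixed and has stable rank at least $d/2$. By (13), $r$ must grow at least like $\sqrt K$. The polynomial bound for overlap $1$ is thus optimal up to its exponent.

**Example 6.2 (Structured Graphs).** Let $g_1,\dots,g_{12}$ be the elementary matrices $I\pm e_ae_{a'}^\top$ with $a\ne a'$, which generate $\mathrm{SL}_3(\mathbb Z)$. This group has property (T) (Kazhdan, 1967). So there is $\varepsilon>0$ such that, in every orthogonal representation $\pi$, the operator

$$M=\tfrac12I+\tfrac1{24}\sum_k\pi(g_k)$$

has norm at most $1-2\varepsilon$ on the complement of the invariant vectors.

For distinct primes $p,p'$, let the nodes be pairs $(u,u')$ of points of the projective planes over $\mathbb F_p$ and $\mathbb F_{p'}$. Join each node to its images under the $g_k$. Let the feature space consist of the functions with sum zero on the first plane, so that $d=p^2+p$. Let $\pi$ act on nodes and features simultaneously. Then $M$ has the form (1) with $K=13$.

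The group maps onto $\mathrm{SL}_3(\mathbb F_p)\times\mathrm{SL}_3(\mathbb F_{p'})$, and each factor acts doubly transitively on its plane. The invariant vectors are therefore the multiples of $x_{(u,u')}=e_u-\mathbf 1/(d+1)$. This matrix has stable rank $d$.

Taking $p$ large and $p'$ much larger violates (13). Theorem 5.2 follows deterministically from Theorem 5.1, so both conclusions fail on these graphs. As the graphs are expanders, expansion cannot replace randomness.

**Example 6.3 (Very Wide Networks).** Split $A$ into $K\le2\Delta$ matchings $A_k$, and set $d=n$ and $W_k=A_k$. Then $\|M\|=\Delta$ and $MI=\Delta I$, while $\rho_s(M)\le2\sqrt{\Delta-1}$ by (12). If $P$ projects onto a subspace $U$, then

$$\|M(I-P)\|_F\ge\Delta\big(\sqrt n-\sqrt{\dim U}\big),$$

where $I-P$ is the input representation. For small $\varepsilon$, the inequality of Theorem 5.1 thus requires $\dim U=\Omega(n)$. At this width, the feature transformations can store the graph.

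**Example 6.4 (Non-Linear Iterations).** Write a representation as $(a,Z)$ with $a\in\mathbb R^n$ and $Z\in\mathbb R^{n\times d}$. The update

$$a'=\operatorname{ReLU}(Aa/\Delta),\qquad Z'=\operatorname{ReLU}\big(a\mathbf 1^\top/\sqrt d-2Z\big)$$

uses the two computational graphs $A$ and $I$. For every zero-one matrix $B$, two iterations fix $(\mathbf 1,B/\sqrt d)$, and each entry of $Z$ is inactive in one of them. For even $t$, the derivative of $t$ iterations at this state is

$$(\dot a,\dot Z)\mapsto\Big((A/\Delta)^t\dot a,\ \operatorname{diag}\big((A/\Delta)^{t-1}\dot a\big)B/\sqrt d\Big).$$

A constant $\dot a$ only rescales the state. The sensitivity is therefore at most $\sqrt2\,\sigma_2(A/\Delta)^{t-1}$.

Let $d$ be a power of two that divides $n$, and let $2B-\mathbf 1\mathbf 1^\top$ be a stack of Hadamard matrices. Up to a rank-one term, $B/\sqrt d$ has $d$ singular values equal to $\sqrt{n/(4d)}$. The state has squared norm at most $2n$. After normalization, it has distance at least $1/4$ from every matrix of rank less than $d/2$. Corollary 5.3 thus does not extend to ReLU networks.

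## 7 Conclusion and Future Work

### 7.1 Conclusion

For Research Question 1, we proved that $K$ computational graphs on a sparse random graph amplify only boundedly many node signals beyond the local level. These signals are shared by all channels and all feature transformations. For Research Question 2, we showed that CD at a fixed rate collapses linear MPNNs to approximately bounded rank.

A fixed number of computational graphs therefore replaces rank one by a constant. In our setting, a rank that grows with the width requires more computational graphs, weaker CD, or non-linear iterations.

### 7.2 Future Work

Our results are asymptotic, and the constants are too large to give numerical predictions on benchmark graphs. For unrestricted overlap, we do not know whether $e^{CK}$ can be replaced by a polynomial. The largest admissible width lies between $n^c$ and $n$, and its order is open. It also remains to treat computational graphs of unbounded degree.
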